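# Adaptive curve estimation by wavelet thresholding with locally stationary errors of time-varying memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The noise in a time series may change both its size and its persistence while it is being observed. We estimate a trend in a Besov class when the errors have an evolutionary spectrum of order $|\omega|^{-2d(u)}$ near frequency zero. The memory function $d$ is unknown and takes values in $(-1/2,1/2)$. We determine the exact order of the Gaussian minimax $L_2$-risk for every Lipschitz function $d$. It is a Lorentz norm of the local rates of convergence. When $d$ has an isolated smooth maximum, it is smaller than the worst local rate by a power of $\log T$. One completely data-driven soft threshold estimator attains this order for all the Besov classes and memory functions considered, also for non-Gaussian errors. For $d\equiv0$, this removes the logarithmic factor from the adaptive bound of von Sachs and MacGibbon, under weaker assumptions. We also prove that thresholds which depend on the level but not on the location can miss the optimal rate, however they are chosen.

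KEYWORDS: local stationarity, long memory, antipersistence, minimax estimation, non-linear wavelet thresholding, threshold choice.

## 1 Introduction

Consider the problem of recovering a function $\mu$ on $[0,1]$ from

$$X_t=\mu(t/T)+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}$$

For independent Gaussian errors, the minimax $L_2$-risk over a ball in the Besov space $B^m_{p,q}$ has order $T^{-2m/(2m+1)}$. Wavelet thresholding attains this order without knowledge of the ball (Donoho and Johnstone (1995, 1998)).

Stationary errors have been studied extensively. Neumann and von Sachs (1995) treated non-Gaussian errors with short memory. For Gaussian errors with a constant long memory parameter $d$, the rate becomes $T^{-2m\alpha/(2m+\alpha)}$, where $\alpha=1-2d$ (Wang (1996)). Level-dependent thresholds attain it adaptively (Johnstone and Silverman (1997), Johnstone (1999)). Beran and Shumeyko (2012) obtained precise risk expansions in this setting.

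For locally stationary errors in the sense of Dahlhaus (1997), the basic result is Theorem 2.3 of von Sachs and MacGibbon (1997). They assume summable cumulants and an evolutionary spectrum bounded away from zero and infinity. They obtain $T^{-2m/(2m+1)}$ with thresholds that depend on the ball, and $(\log T/T)^{2m/(2m+1)}$ with thresholds that do not. More recently, McGonigle, Killick and Nunes (2022) estimated trends of locally stationary wavelet processes. Neumann and Leucht (2025) treated trends of bounded variation under low-order moment conditions. Caron Parte, Dedecker and Michel (2026) studied penalized least squares with dependent, heteroskedastic Gaussian errors.

Models in which the memory itself varies were developed by Beran (2009), Palma and Olea (2010) and Roueff and von Sachs (2011). Palma (2010) found that a maximum of $d(\cdot)$ produces a logarithmic factor in the variance of the sample mean. We know of no determination of the minimax risk for trend estimation in such a model. The variances of the wavelet coefficients now differ by powers of $T$ within a single level. Moreover, the shape of $d$ near its maximum enters the risk through logarithmic factors, so a procedure that loses a logarithm cannot reveal its effect.

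Our main result, Theorem 2.4, improves the theorem of von Sachs and MacGibbon in two ways. In their model, it gives their non-adaptive rate with thresholds computed from the data alone. It also allows the spectrum to have a pole or a zero whose unknown order changes with time. Theorem 4.1 shows that the resulting bound has the optimal order for each memory function, even when that function is known.

The paper is organized as follows. Section 2 presents the model, the estimator and the upper bound. Section 3 evaluates the rate in examples. Section 4 gives the lower bounds, and Section 5 contains further comments. The remaining proofs are in the Appendix.

## 2 Wavelet estimation for regression with errors of time-varying memory

### 2.1 The error model

Write $\|f\|_{BV}=\sup|f|+TV(f)$. Let

$$\gamma_l(x)=\prod_{i=1}^{l}\frac{i-1+x}{i},\qquad l\ge0,$$

be the Taylor coefficients of $(1-z)^{-x}$, and put $\gamma_l=0$ for $l<0$. The errors, the memory function and the trend may all depend on $T$.

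**Definition 2.1** *The errors have memory function $d$ if*

$$\varepsilon_t=\sum_{s=1}^{t}\gamma_{t-s}\big(d(t/T)\big)\,\eta_s, \tag{2}$$

*where the $\eta_s$ have mean zero and the following conditions hold, with constants independent of $T$.*

*(C1) For each $n\ge2$, $\ \sup_{s_1}\sum_{s_2,\dots,s_n}|\operatorname{cum}(\eta_{s_1},\dots,\eta_{s_n})|\le K_n$.*

*(C2) There are orthonormal random variables $(e_s)_{s\in\mathbb Z}$ and real functions $a_l$ on $[0,1]$ such that*

$$\Big\|\eta_s-\sum_{l\in\mathbb Z} a_l(s/T)e_{s-l}\Big\|_{L_2}\le \frac KT,\qquad \sum_l(1+|l|)^{1/2}\|a_l\|_{BV}\le K,\qquad g:=\Big(\sum_l a_l\Big)^2\ge \frac1K .$$

*(C3) $|d(u)|\le\bar d<1/2$ and $|d(u)-d(u')|\le K|u-u'|$.*

Frozen at time $u$, the filter (2) multiplies the spectrum of $\eta$ by $|1-e^{i\omega}|^{-2d(u)}$.

If $d\equiv0$, then $\varepsilon=\eta$, and the definition contains the model of von Sachs and MacGibbon. Indeed, (C1) is their (A2) without its restriction on the growth of $K_n$. For (C2), take $e_s=(2\pi)^{-1/2}\int e^{i\omega s}d\xi(\omega)$ in their Definition 2.1, and let $a_l(u)$ be the Fourier coefficients of their $A(u,\cdot)$. Then use their (A3) and (A4), which we read, as they describe it, to include bounded variation of $A$ in $u$.

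### 2.2 The non-linear wavelet threshold estimator

We use the orthonormal basis $\{\phi_{jk},\psi_{jk}\}$ of Cohen, Daubechies and Vial (1993), of regularity $r\ge2$. The functions with index $(j,k)$, $0\le k<2^j$, are supported within $O(2^{-j})$ of $k2^{-j}$ and have $BV$-norm $O(2^{j/2})$. All wavelets have integral zero. Apart from a bounded number at each level, they are *interior*: they equal $2^{j/2}\psi(2^ju-k)$, with $\psi\in C^r(\mathbb R)$ and support inside $[0,1]$.

Let $\beta_{jk}=\int\mu\psi_{jk}$ and $c_j=2^{j(m+1/2-1/p)}\|\beta_{j\cdot}\|_p$. For $m\ge1$ and $1\le p,q\le\infty$, put

$$\mathcal F=\{\mu:\ \|(c_j)\|_q\le L,\ \|\mu\|_{BV}\le L\}.$$

For $m<r$, this is a Besov ball with the bounded variation restriction of von Sachs and MacGibbon.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $m,p,q,L,K,(K_n),\bar d$, the basis, and the order of any moment or tail bound being used. They do not otherwise depend on $\mu$, $d$ or the law of $\eta$. Throughout, $T$ is sufficiently large.

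Set $M=2^{\lceil\sqrt{\log T}\rceil}$. Thus $M=T^{o(1)}$, while $M$ exceeds every fixed power of $\log T$. Define three levels by

$$2^{j_0}=M^2,\qquad 2^J\le T/M<2^{J+1},\qquad 2^{J'}=2^J/M .$$

Divide $[0,1)$ into $M$ equal half-open segments $I$, with left endpoints $u_I$. Let $X(u)=X_t$ on $((t-1)/T,t/T]$, and put $\hat\beta_{jk}=\int X\psi_{jk}$. The estimator is

$$\hat\mu=\sum_k\Big(\int X\phi_{j_0k}\Big)\phi_{j_0k}+\sum_{j=j_0}^{J}\sum_I\sum_{k:\,k2^{-j}\in I}\operatorname{sgn}(\hat\beta_{jk})\big(|\hat\beta_{jk}|-\hat\lambda_{jI}\big)_+\psi_{jk}. \tag{3}$$

The thresholds are specified in Section 2.4.

### 2.3 Asymptotic properties of the empirical wavelet coefficients

For $x\in\mathbb R^n$, write $|x|_b=(n^{-1}\sum|x_k|^b)^{1/b}$. Put $W_{jk}=\hat\beta_{jk}-\beta_{jk}$. Let $\beta_{jI}$, $\hat\beta_{jI}$ and $W_{jI}$ be the vectors formed by the $2^j/M$ indices with $k2^{-j}\in I$. The local noise level is

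$$\sigma_j(u)=T^{-1/2}(T/2^j)^{d(u)}.$$

It varies by a factor $1+O(\log T/M)$ on each segment.

**Lemma 2.2** *Under (C1)–(C3), the following hold uniformly in $\mu\in\mathcal F$ and $j_0\le j\le J$.*

*(i) For every $n\ge1$, $E|W_{jk}|^n\lesssim\sigma_j(k2^{-j})^n$. The same holds for the errors of the scaling coefficients.*

*(ii) For every even $b\ge2$ there are numbers $\tau_{bI}\asymp1$, not depending on $j$, such that for every $A>0$*

$$P\left(\left|\frac{|W_{jI}|_b}{\tau_{bI}\,\sigma_j(u_I)}-1\right|>\frac1{\log^2T}\right)\lesssim2^{-jA}.$$

### 2.4 Data-driven threshold choice

At levels $J'$ and $J$ the signal is negligible. We measure the noise there and extrapolate to the other levels:

$$\hat d_I=\frac{\log\big(|\hat\beta_{J'I}|_2/|\hat\beta_{JI}|_2\big)}{\log M},\qquad \hat b_I=2\Big\lceil\frac4{1+2\hat d_I}\Big\rceil,\qquad \hat s_{jI}=2^{(J-j)\hat d_I}\,|\hat\beta_{JI}|_{\hat b_I}.$$

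Here $\hat d_I$ is a two-scale form of the local wavelet log-regression of Roueff and von Sachs (2011). We take the largest threshold whose residuals are compatible with this noise level:

$$\hat\lambda_{jI}=\sup\Big\{\lambda\ge0:\ \big|\min(|\hat\beta_{jI}|,\lambda)\big|_{\hat b_I}\le2\hat s_{jI}\Big\}. \tag{4}$$

The minimum is taken coordinatewise, and the value $\infty$ is allowed. If $\hat d_I$ is undefined or $|\hat d_I|\ge1/2$, set $\hat\lambda_{jI}=\infty$.

Rule (4) is a discrepancy principle in the sense of Morozov (1966). Its analysis uses a known idea: an estimator that fits the data and is no larger than the signal can be controlled by interpolation (Nemirovski (1985), Donoho (1995)). Residual constraints in $\ell_b$ also appear in Jacques, Hammond and Fadili (2011).

**Lemma 2.3** *Let $y=\theta+w\in\mathbb R^n$, let $b\ge4$ be even, and let $B>0$. Let $\hat\theta$ be $y$ soft thresholded at $\lambda=\sup\{\lambda':|\min(|y|,\lambda')|_b\le B\}$. Then $|\hat\theta-\theta|_b\le B+|w|_b$. If $|w|_b\le B$, then*

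$$|\hat\theta-\theta|_2^2\le4B^2\min(1,|\theta|_1/B)^{(b-2)/(b-1)}.$$

*Proof.* The residual $x=y-\hat\theta$ satisfies $|x|_b\le B$, and $\hat\theta-\theta=w-x$. This gives the first assertion.

Now suppose $|w|_b\le B$. We claim that $|\hat\theta|_1\le|\theta|_1$. If $\lambda=\infty$, then $\hat\theta=0$. Otherwise $\lambda>0$ and $|x|_b=B$, and convexity gives

$$0\ge|w|_b^b-|x|_b^b\ge\frac bn\sum_kx_k^{b-1}(\hat\theta_k-\theta_k)\ge b\lambda^{b-1}\big(|\hat\theta|_1-|\theta|_1\big).$$

Thus $\Delta=\hat\theta-\theta$ satisfies $|\Delta|_1\le2|\theta|_1$ and $|\Delta|_2\le|\Delta|_b\le2B$. Hölder's inequality $|\Delta|_2^2\le|\Delta|_1^{(b-2)/(b-1)}|\Delta|_b^{b/(b-1)}$ completes the proof. ∎

### 2.5 Upper bound on the minimax risk for non-Gaussian errors

Define the local rate by

$$\rho(u)=T^{-2m\alpha(u)/(2m+\alpha(u))},\qquad\alpha(u)=1-2d(u).$$

Put

$$d_*=\max d,\qquad \alpha_*=1-2d_*,\qquad\rho_*=\max\rho,\qquad\kappa=\frac{2\alpha_*}{2m+\alpha_*}\in(0,1).$$

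For $i\ge0$, let $\rho_i=2^{-i}\rho_*$, and let $\nu_i$ be the Lebesgue measure of the layer $U_i=\{\rho_{i+1}<\rho\le\rho_i\}$. Set $q_*=p$ if $p=2$ or $m=p=1$, and $q_*=q$ otherwise. Our rate is

$$R_T=\|(h_i)\|_{\bar q},\qquad h_i=\rho_i\,\nu_i^{1-\kappa/p},\qquad \frac1{\bar q}=1-\frac\kappa{q_*}. \tag{5}$$

This is the dyadic form of a Lorentz norm of $\rho$. In particular, $R_T\asymp\|\rho\|_{L_{\bar q}}$ when $q_*=p$.

**Theorem 2.4** *Let the errors satisfy Definition 2.1. The estimator (3)–(4), which uses only the data and the basis, satisfies*

$$\sup_{\mu\in\mathcal F}E\|\hat\mu-\mu\|_{L_2}^2\lesssim R_T$$

*for all $m\ge1$, $1\le p,q\le\infty$ and $L>0$. If $d\equiv0$, then $R_T=T^{-2m/(2m+1)}$.*

*Proof.* We first record some consequences of

$$\log(\rho_*/\rho(u))\asymp(d_*-d(u))\log T. \tag{6}$$

Only $O(\log T)$ layers are non-empty. By (C3), $\nu_0\gtrsim1/\log T$, so

$$R_T\gtrsim\rho_*/\log T. \tag{7}$$

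Since $\log M\cdot\log\log T=o(\log T)$, we also have

$$z^{\alpha(u)}\asymp z^{\alpha_*}\qquad\text{if }\ \rho(u)\ge\rho_*/\log^4T\ \text{ and }\ |\log z|\lesssim\log M. \tag{8}$$

With $z=2^j\rho(u)^{1/(2m)}$, direct calculation gives

$$2^j\sigma_j(u)^2=(2^j/T)^{\alpha(u)}=\rho(u)z^{\alpha(u)},\qquad 2^{-2jm}=\rho(u)z^{-2m}. \tag{9}$$

*Step 1: the coarsest and finest levels.* By Lemma 2.2(i), the scaling coefficients contribute at most $T^{-\alpha_*+o(1)}$ to the risk. Since $\|\beta_{j\cdot}\|_1\le L2^{-j(m-1/2)}$, the levels above $J$ contribute $O((T/M)^{-(2m-1)})$. Both terms are $o(R_T)$ by (7), because

$$\frac{2m\alpha_*}{2m+\alpha_*}<\alpha_*,\qquad \frac{2m\alpha_*}{2m+\alpha_*}<\frac{2m}{m+1}\le2m-1 .$$

The gaps in the strict inequalities are uniform under (C3).

*Step 2: the thresholded levels.* Let $b_0=2\lceil8/(1-2\bar d)\rceil$. Let $\Omega_{jI}$ be the event that the deviation in Lemma 2.2(ii) is at most $1/\log^2T$ for all even $b\le b_0$. Put $\Omega=\bigcap_I(\Omega_{JI}\cap\Omega_{J'I})$.

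The probability of $\Omega^c$ is smaller than every negative power of $T$. A thresholded coefficient always has error at most $|W_{jk}|+2|\beta_{jk}|$. By Lemma 2.2(i) and Cauchy–Schwarz, $\Omega^c$ therefore contributes $o(R_T)$.

For $j\in\{J',J\}$ and $b\le b_0$,

$$|\beta_{jI}|_b\le(2^j/M)^{-1/b}L2^{-j/2}\le T^{-1/b+o(1)}\sigma_j(u_I).$$

Consequently, on $\Omega$,

$$\hat d_I=d(u_I)+O(\log^{-2}T),\qquad 6\le\hat b_I\le b_0,\qquad \hat s_{jI}=(1+o(1))\,\tau_{\hat b_II}\,\sigma_j(u_I),$$

uniformly in $j$ and $I$. Also $1/(\hat b_I-1)\le3(1+2\hat d_I)/20$. Hence, for $u\in I$,

$$\frac{\hat b_I-2}{\hat b_I-1}\ \ge\ \chi(u):=1-\frac{1+2d(u)}5\ \ge\ \frac{2\alpha(u)}{2m+\alpha(u)}+\frac{1-2\bar d}{20}. \tag{10}$$

The last inequality uses $2\alpha/(2+\alpha)\le1-(1+2d)/4$.

Apply Lemma 2.3 with $B=2\hat s_{jI}$. On $\Omega\setminus\Omega_{jI}$, use its first assertion, Cauchy–Schwarz, and Lemma 2.2 with $A=6$. These events contribute at most a constant times

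$$\sum_j(2^j/T)^{\alpha_*}2^{-3j}\lesssim T^{-\alpha_*}.$$

On $\Omega\cap\Omega_{jI}$, its second assertion applies. Define $C_j(u)=2^{j(m+1/2)}|\beta_{jI}|_1$ for $u\in I$. Then $\|C_j\|_{L_p}\le c_j$ and $C_j\le ML$. By (9) and (10), the remaining risk is at most a constant times

$$S=\sum_{j=j_0}^J\int_0^1\rho(u)\,z^{\alpha(u)}\min\big(1,C_j(u)z^{-m-\alpha(u)/2}\big)^{\chi(u)}du,\qquad z=2^j\rho(u)^{1/(2m)}.$$

*Step 3: freezing the exponents.* Replacing $\chi(u)$ by the smaller number $2\alpha(u)/(2m+\alpha(u))$ shows that the integrand is at most $\rho(u)(1+C_j(u))$. The set where $\rho\le\rho_*/\log^2T$ thus contributes $O(\rho_*/\log T)=O(R_T)$.

On the complementary set, replace $\chi(u)$ by its minimum $\chi=1-(1+2d_*)/5\in(\kappa,1)$. There $\alpha(u)=\alpha_*+o(1)$, so $\alpha(u)-\chi(m+\alpha(u)/2)$ is negative and bounded away from zero. For a large enough constant $A$, the levels with $z\notin[M^{-A},M^A]$ therefore contribute $O(\rho_*/M)$, by summing two geometric series. On the other levels, (8) applies.

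Put $\tilde m=m+\alpha_*/2$, $z_{ij}=2^j\rho_i^{1/(2m)}$ and $c_{ij}=\|C_j1_{U_i}\|_{L_p}$. Jensen's inequality on each layer of positive measure gives

$$S\lesssim R_T+\sum_{i,j}F_{ij}(c_{ij},\nu_i),\qquad F_{ij}(c,\nu)=\nu\rho_iz_{ij}^{\alpha_*}\min\big(1,c\,\nu^{-1/p}z_{ij}^{-\tilde m}\big)^{\chi}.$$

The function $F_{ij}$ increases in both arguments. Write $h=\rho_i\nu^{1-\kappa/p}$ and $H(x)=\min(x^{-\kappa},x^{\chi-\kappa})$. Since $\kappa\tilde m=\alpha_*$ and $\tilde m/(2m)=1/(2-\kappa)$,

$$F_{ij}(c,\nu)=h\,c^\kappa H(x),\qquad x=c\,\nu^{-1/p}z_{ij}^{-\tilde m}=c\,2^{-j\tilde m}h^{-1/(p-\kappa)}\rho_i^{\,\zeta}, \tag{11}$$

where

$$\zeta=\frac1{p-\kappa}-\frac1{2-\kappa}.$$

The sum of $H$ over any sequence with uniformly separated logarithms is bounded.

*Step 4: summation.* Suppose first that $p\ne2$, so that $\zeta\ne0$. For a small fixed $\epsilon>0$, introduce the slowly varying majorants

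$$\tilde h_i=\sup_l2^{-\epsilon|i-l|}h_l,\qquad\tilde c_j=\sup_l2^{-\epsilon|j-l|}c_l. \tag{12}$$

This is the frequency envelope device of Tao (2001). We have $\|\tilde h\|_{\bar q}\lesssim R_T$ and $\|\tilde c\|_q\lesssim1$. By monotonicity, we may replace $(h_i,c_{ij})$ in (11) by $(\tilde h_i,\tilde c_j)$. Let $x_{ij}$ be the resulting values of $x$.

For small $\epsilon$, $\log_2x_{ij}$ decreases in $j$ by steps of at least $\tilde m/2$. It is also monotone in $i$, with steps of size at least $|\zeta|/2$. The matrix $H(x_{ij})$ therefore has bounded row and column sums. When $q_*=q$, Hölder's inequality with weights $H(x_{ij})$ gives

$$\sum_{i,j}\tilde h_i\tilde c_j^{\,\kappa}H(x_{ij})\lesssim\|\tilde h\|_{\bar q}\|\tilde c\|_q^\kappa\lesssim R_T .$$

Next let $p=2$. Put $f_i=(h_i/R_T)^{1/(2-\kappa)}$ and $y_j=2^{-j\tilde m}R_T^{-1/(2-\kappa)}$. Then $\sum f_i^2=1$, and (11) reads

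$$F_{ij}(c_{ij},\nu_i)=R_Tf_i^2\min\big\{y_j^{-\kappa},\,(c_{ij}/f_i)^{\chi}y_j^{\chi-\kappa}\big\}.$$

Since $\sum_ic_{ij}^2\le L^2$, Jensen's inequality bounds the sum over $i$ by $O(R_TH(y_j))$. Summing over $j$ gives $O(R_T)$.

Finally let $m=p=1$. For $u\in I$, we have $C_j(u)\lesssim M\,TV(\mu;I^+)$, where $I^+$ consists of $I$ and its neighbours. This bound does not depend on $j$ and has bounded integral. Thus $c_{ij}\le f_i$ for numbers with $\sum f_i\lesssim1$. Replace $c_{ij}$ by $f_i$ and sum (11) over $j$. The result is $O(\sum h_if_i^\kappa)$, which is $O(R_T)$ by Hölder's inequality. ∎

## 3 Examples: the rate for particular memory functions

Let $\ell_d(x)$ be the measure of $\{u:d_*-d(u)\le x\}$.

**Corollary 3.1** *If $\ell_d(2x)\le C\ell_d(x)$ for all $x>0$, then, with constants also depending on $C$,*

$$R_T\asymp T^{-2m\alpha_*/(2m+\alpha_*)}\;\ell_d(1/\log T)^{1-\kappa/p}.$$

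*In particular, if $d_*-d(u)\asymp|u-u_0|^a$ for some $a\ge1$, then*

$$R_T\asymp T^{-2m\alpha_*/(2m+\alpha_*)}(\log T)^{-(1-\kappa/p)/a}. \tag{13}$$

*Proof.* By (6) and the doubling condition, $\nu_0\asymp\ell_d(1/\log T)$ and $\nu_i\lesssim(1+i)^{C'}\nu_0$ for some $C'$. Hence $R_T\asymp h_0$. ∎

Constant memory gives the rate of Wang (1996). With varying memory, the rate can depend on $p$. For example, let $m=1$, and let $d$ have a unique quadratic maximum of height $1/4$. The rate is then $T^{-2/5}(\log T)^{-3/10}$ for trends of bounded variation, and $T^{-2/5}(\log T)^{-1/2}$ for $p=\infty$.

The index $q$ cannot be dropped from a formula that is uniform in $d$. Fix $d_*$, and choose $d$, depending on $T$, so that

$$\rho(u)=\rho_*\max(1,u\log T)^{-(1-\kappa/p)}.$$

These functions $d$ are uniformly Lipschitz. The number of non-empty layers has order $\log\log T$, and their weights $h_i$ are comparable, except that the last may be smaller. Hence

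$$R_T\asymp\rho_*(\log T)^{-(1-\kappa/p)}(\log\log T)^{1-\kappa/q_*}.$$

## 4 Lower bounds on the risk for Gaussian errors

In this section the errors satisfy Definition 2.1, and $\eta$ is Gaussian with all eigenvalues of its covariance matrix at least $1/K$. Independent standard normal variables are an example.

### 4.1 Comparison with all estimators

**Theorem 4.1** *For every such $\eta$, every $d$ satisfying (C3), and all $m\ge1$, $1\le p,q\le\infty$ and $L>0$,*

$$\inf_{\tilde\mu}\sup_{\mu\in\mathcal F}E\|\tilde\mu-\mu\|_{L_2}^2\asymp R_T .$$

*The infimum includes estimators that know $\mathcal F$, $d$ and the law of $\eta$.*

Thus ignorance of the smoothness, the memory and the short-range dependence together costs only a constant factor.

### 4.2 Comparison with level-dependent thresholds

Von Sachs and MacGibbon argued, with numerical examples, that thresholds should depend on location. Under varying memory, this affects the rate itself.

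**Proposition 4.2** *Let $d$ be fixed and attain its maximum only on a null set. Apply soft or hard thresholding to the $\hat\beta_{jk}$ with one threshold per level, chosen from the data in any way. The resulting estimator satisfies*

$$\sup_{\mu\in\mathcal F}E\|\tilde\mu-\mu\|_{L_2}^2\gtrsim\rho_*\,\nu_0^{1-\kappa/2}.$$

In the situation of (13), such estimators therefore lose at least a factor $(\log T)^{\kappa(1/2-1/p)/a}$ whenever $p>2$.

## 5 Some further comments

The Lorentz norm in (5) has a simple origin. A least favourable trend distributes its roughness among the layers $U_i$, and each layer has a critical resolution level. For $p\ne2$, the relevant layers have essentially different critical levels, so they compete through the $\ell_q$ part of the Besov norm. For $p=2$, the critical levels coincide, and $q$ plays no role.

The results concern orders of magnitude, and we make no claim about sharp constants or finite-sample performance. The upper bound is proved for soft thresholding. The short-range structure in (C2) may have jumps, but the proofs use the Lipschitz continuity of $d$.

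## 6 Appendix

Write $d_t=d(t/T)$ and $\nabla w(t)=w(t+1)-w(t)$. Vectors on $\{1,\dots,T\}$ are extended by zero to $\mathbb Z$. The product defining $\gamma_l$ gives, uniformly for $x$ in a compact set and $l\ge0$,

$$|\gamma_l(x)|\lesssim(l+1)^{x-1},\qquad|\partial_x\gamma_l(x)|\lesssim(l+1)^{x-1}\log(l+2). \tag{14}$$

The generating function gives $\gamma(x)*\gamma(x')=\gamma(x+x')$. In particular, $\gamma_l(x)=\gamma_l(x+1)-\gamma_{l-1}(x+1)$.

**Lemma 6.1** *Let $1\le\ell\le T/M^2$, $N=T/\ell$, $u_0\in[0,1]$ and $d^\circ=d(u_0)$. Let $w$ be supported on $\{1\le t\le T:|t-Tu_0|\le C_0\ell\}$, for a fixed $C_0\ge1$, with $\|\nabla w\|_1\lesssim\ell^{-1/2}$. Put*

$$v(s)=\sum_tw(t)\gamma_{t-s}(d_t)\quad(1\le s\le T),\qquad v^\circ(s)=\sum_tw(t)\gamma_{t-s}(d^\circ)\quad(s\in\mathbb Z).$$

*(i) We have $\|v\|_2\lesssim\ell^{d^\circ}$.*

*(ii) Suppose also that $\sum w=0$, $|\nabla w|\lesssim\ell^{-3/2}$ and $|\nabla^2w|\lesssim\ell^{-5/2}$. With $y=|s-Tu_0|/\ell$, each of $|v(s)|$, $|v^\circ(s)|$ and $\ell|\nabla v^\circ(s)|$ is*

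$$O\big(\ell^{d^\circ-1/2}(1+y)^{-3/2}\big).$$

*Moreover, on $\{1,\dots,T\}$, $\ \|v-v^\circ\|_2\lesssim\ell^{d^\circ}N^{-1}\log T$.*

*Proof.* Every value of $d$ used below differs from $d^\circ$ by $O(1/N)$, and $T^{O(1/N)}=O(1)$. We may therefore use $d^\circ$ in the exponents of (14).

(i) Suppose $y\le4C_0$. Replacing $d_t$ by $d_s$ changes $v(s)$ by at most a constant times

$$\ell^{-1/2}\sum_{0\le l\lesssim\ell}\frac lT(l+1)^{d^\circ-1}\log T\lesssim\ell^{d^\circ-1/2}\,\frac{\log T}N .$$

Summation by parts gives

$$\sum_tw(t)\gamma_{t-s}(d_s)=-\sum_t\nabla w(t)\,\gamma_{t-s}(1+d_s). \tag{15}$$

By Minkowski's inequality, the $\ell_2$-norm of (15) over these $s$ is at most a constant times

$$\ell^{-1/2}\Big(\sum_{0\le l\lesssim\ell}(l+1)^{2d^\circ}\Big)^{1/2}\lesssim\ell^{d^\circ},$$

since $d^\circ\ge-\bar d$. For $y>4C_0$, (14) gives $|v(s)|\lesssim\ell^{d^\circ-1/2}y^{d^\circ-1}$. This has norm $O(\ell^{d^\circ})$, since $d^\circ\le\bar d$.

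(ii) For $y\le4C_0$, formula (15) with $d^\circ$ in place of $d_s$ gives $|v^\circ(s)|\lesssim\ell^{d^\circ-1/2}$. For $y>4C_0$, use $\sum w=0$ and $|\gamma_l(d^\circ)-\gamma_{l-1}(d^\circ)|\lesssim l^{d^\circ-2}$ to obtain $|v^\circ(s)|\lesssim\ell^{d^\circ-1/2}y^{d^\circ-2}$. The same two arguments, applied to $\ell\nabla w$, bound $\ell\nabla v^\circ$.

Now apply the derivative bound in (14), through (15) when $y\le4C_0$ and directly otherwise. This gives

$$|v(s)-v^\circ(s)|\lesssim\ell^{d^\circ-1/2}\,\frac{\log T}N\,(1+y)^{d^\circ-1}.$$

The norm bound follows. The pointwise bound on $v$ follows too, because $1+y\lesssim N$ and $N^{\bar d-1/2}\log T\lesssim1$. ∎

**Proof of Lemma 2.2**

Put $N=2^j$ and $\ell=T/N\ge M$. Let

$$w_k(t)=T^{1/2}\int_{(t-1)/T}^{t/T}\psi_{jk},$$

and define $v_k,v_k^\circ$ by Lemma 6.1 with $u_0=k/N$. Part (i) of that lemma applies to all wavelets and scaling functions. Part (ii) applies to the interior wavelets. We have

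$$\sqrt T\,W_{jk}=Z_k+O(\ell^{-1/2}),\qquad Z_k=\sum_sv_k(s)\eta_s. \tag{16}$$

The remainder is deterministic, and its bound follows from $\|EX(\cdot)-\mu\|_{L_1}\le L/T$.

(i) Condition (C1), the symmetry of cumulants, and the inequality between arithmetic and geometric means give

$$|\operatorname{cum}_n(Z_k)|\le K_n\|v_k\|_n^n\le K_n\|v_k\|_2^n .$$

The assertion follows from Lemma 6.1(i), (16) and $d\ge-\bar d$.

(ii) Fix $I$. Put $\sigma=\ell^{d(u_I)}$ and $n_I=N/M$. By (i), the boundary wavelets contribute $O(1/n_I)$, in every $L_n$-norm, to the average of $(Z_k/\sigma)^b$ over the segment. Consider from now on its interior indices.

*Fluctuations.* Lemma 6.1(ii) gives $\|v_k\|_1\lesssim\sigma\ell^{1/2}$ and $\sum_k|v_k(s)|\lesssim\sigma\ell^{-1/2}$. By (C1), for $n\ge2$,

$$\sup_{k_1}\sum_{k_2,\dots,k_n}|\operatorname{cum}(Z_{k_1},\dots,Z_{k_n})|\lesssim\sigma^n\ell^{1-n/2}. \tag{17}$$

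We use the Leonov–Shiryaev formula (Brillinger (1975), Theorem 2.3.2). Form a table whose $i$th row consists of $b$ copies of $Z_{k_i}$. The formula expresses $\operatorname{cum}(Z_{k_1}^b,\dots,Z_{k_n}^b)$ as a sum, over partitions of the table that connect all rows, of the products of the cumulants of their blocks.

For each such partition, order the blocks so that the first meets row 1 and each later block meets a row already visited. Sum out the newly visited indices in reverse order, using (17), and finally sum over $k_1$. This shows that every cumulant of $\sum_k(Z_k/\sigma)^b$ is $O(n_I)$. The centred average is consequently $O(n_I^{-1/2})$ in every $L_n$-norm.

*The mean.* By (17) and the moment–cumulant formula,

$$EZ_k^b=(b-1)!!\,(\operatorname{var}Z_k)^{b/2}+O(\sigma^b\ell^{-1/2}).$$

For any vector $x$ on $\{1,\dots,T\}$, we claim that

$$\Big\|\sum_sx(s)\eta_s\Big\|_{L_2}=\Big(\sum_sx(s)^2g(s/T)\Big)^{1/2}+O(\|\nabla x\|_1). \tag{18}$$

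The remainder in (C2) contributes $O(\|x\|_\infty)$. With $x_l(s)=x(s)a_l(s/T)$, the main term has norm $\|\sum_lx_l(\cdot+l)\|_2$. Furthermore,

$$\|x_l(\cdot+l)-x_l\|_2^2\le2|l|\,\|x_l\|_\infty\|\nabla x_l\|_1\lesssim|l|\,\|a_l\|_{BV}^2\|\nabla x\|_1^2 .$$

Taking square roots and summing over $l$ proves (18).

Replace $v_k$ by the restriction of $v_k^\circ$ to $\{1,\dots,T\}$, using Lemma 6.1(ii) and (C1), and apply (18). With $g$ set to zero outside $(0,1]$, we obtain

$$\operatorname{var}Z_k=\sum_{s\in\mathbb Z}v_k^\circ(s)^2g(s/T)+O(\sigma^2M^{-1/2}).$$

For $u\in[k/N,(k+1)/N]$, the sum differs from $g(u)\|v^\circ_k\|_2^2$ by at most a constant times

$$\sigma^2\sum_{i\ge1}i^{-3}\,TV\big(g;[(k-i)/N,(k+i)/N]\big).$$

The total of these errors over $k$ is $O(\sigma^2)$.

It remains to evaluate $\|v_k^\circ\|_2$. With hats now denoting Fourier transforms, Parseval's identity gives

$$\|v_k^\circ\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat w_k(\omega)|^2\,|2\sin(\omega/2)|^{-2d^\circ}d\omega,\qquad d^\circ=d(k/N).$$

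For $|\xi|\le\pi\ell$, we have $\ell^{-1/2}|\hat w_k(\xi/\ell)|=|\hat\psi(\xi)|+O(|\xi|/\ell)$. Both $\ell^{-1/2}|\hat w_k(\xi/\ell)|$ and $|\hat\psi(\xi)|$ are also $O((1+|\xi|)^{-1})$. Substitute $\omega=\xi/\ell$ and split the integral at $|\xi|=\ell^{1/2}$. This yields

$$\|v_k^\circ\|_2^2=\ell^{2d^\circ}\big\{\Psi(d^\circ)+O(\ell^{\bar d-1/2})\big\},\qquad\Psi(x)=\frac1{2\pi}\int_{\mathbb R}|\hat\psi(\xi)|^2|\xi|^{-2x}d\xi .$$

The function $\Psi$ is positive and Lipschitz on $[-\bar d,\bar d]$. Thus, for some $c>0$, the average of $E(Z_k/\sigma)^b$ equals $\tau_{bI}^b+O(M^{-c})$, where

$$\tau_{bI}^b=(b-1)!!\;\Psi(d(u_I))^{b/2}\,M\int_Ig^{b/2}\asymp1 .$$

The remainder in (16) is $O(\sigma M^{\bar d-1/2})$. All the deterministic relative errors are therefore $o(\log^{-2}T)$. Since $n_I\ge\max(M,N^{1/2})$, Markov's inequality with a sufficiently high moment proves (ii). ∎

For the lower bounds we must invert the filter matrix $\Gamma=(\gamma_{t-s}(d_t))_{t,s\le T}$. We compose it with a filter of the opposite order and obtain a Volterra perturbation of the identity. This idea is known for fractional operators of variable order in continuous time (Samko (1995)).

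**Lemma 6.2** *Fix $c>0$. Let $T^c\le N=2^j\le T/M$, $\ell=T/N$, and $\tilde w(t)=T^{-1/2}\psi_{jk}(t/T)$. Then*

$$\|\Gamma^{-1}\tilde w\|_2\lesssim\ell^{-d(k/N)}.$$

*Proof.* Put $\Gamma'=(\gamma_{t-s}(-d_s))$ and $D=\operatorname{diag}(T^{d_t})$. The convolution identity gives $D^{-1}\Gamma\Gamma'D=\mathrm{Id}+V$, where $V$ is strictly lower triangular. For $l=t-s\ge1$ and $\delta=d_t-d_s$,

$$V_{ts}=T^{-\delta}\gamma_l(\delta)=\frac\delta l\,Q_{ts},\qquad Q_{ts}=T^{-\delta}\prod_{i=1}^{l-1}\Big(1+\frac\delta i\Big).$$

Since $|\delta|\le\min(2\bar d,Kl/T)$, we have $Q_{ts}\asymp(l/T)^\delta\asymp1$. Hence $|V_{ts}|\le C/T$. When $t$ increases by one, $\delta/l$ changes by $O(1/(Tl))$, and $\log Q_{ts}$ changes by $O(\log T/T)$. Therefore

$$\|\nabla V_{\cdot s}\|_1\lesssim\frac{\log T}T. \tag{19}$$

The entries of $V^n$ are at most $C^n/(T(n-1)!)$ in modulus. Thus $(\mathrm{Id}+V)^{-1}$ is bounded on $\ell_1$.

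Put $d^\circ=d(k/N)$ and $x=(\mathrm{Id}+V)^{-1}D^{-1}\tilde w$. Then $\|x\|_1\lesssim T^{-d^\circ}\ell^{1/2}$, and

$$\Gamma^{-1}\tilde w=\Gamma'\tilde w-\Gamma'DVx .$$

Lemma 6.1(i), with time reversed and $d$ replaced by $-d$, gives $\|\Gamma'\tilde w\|_2\lesssim\ell^{-d^\circ}$.

For an arbitrary vector $f$, cut $Df$ into $M^2$ pieces of length about $T/M^2$. The piece near $u$ has variation $O(T^{d(u)}\|\nabla f\|_1)$. By the same lemma, its image under $\Gamma'$ has norm at most a constant times

$$T^{d(u)}(T/M^2)^{1/2-d(u)}\|\nabla f\|_1\le T^{1/2}\|\nabla f\|_1 .$$

Take $f=Vx$ and use (19). We obtain

$$\|\Gamma'DVx\|_2\lesssim M^2\log T\cdot T^{-1/2-d^\circ}\ell^{1/2}=\ell^{-d^\circ}\,M^2\log T\cdot N^{-1/2-d^\circ}=o(\ell^{-d^\circ}).\qquad∎$$

**Proof of Theorem 4.1**

The upper bound is Theorem 2.4. For the lower bound, consider the functions

$$\mu=\delta\sum_{(j,k)\in\Lambda}\pm\,\sigma_j(k2^{-j})\,\psi_{jk}, \tag{20}$$

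where $\delta>0$ is a small constant and all levels satisfy the conditions of Lemma 6.2. By that lemma and the eigenvalue assumption, changing one sign gives a Kullback–Leibler divergence of $O(\delta^2)$.

Assouad's lemma (Tsybakov (2009), Theorem 2.12) implies that, when these divergences are bounded, every estimator has average squared error in each coefficient at least a constant times the square of that coefficient. The average is over all choices of signs. It therefore suffices to choose $\Lambda$ so that all functions (20) belong to $\mathcal F$ and $\sum_\Lambda\sigma_j(k2^{-j})^2\gtrsim R_T$.

*Choice of layers.* If $p\ne2$, retain only the indices with $h_i=\tilde h_i$ in (12). Any index at which the supremum defining some $\tilde h_i$ is attained has this property. Hence the retained indices carry a fixed fraction of $\|h\|_{\bar q}$. If $p=2$, retain all indices.

In both cases, discard further the indices with $h_i<R_T/\log^2T$. Their total weight is $O(R_T/\log T)$. For the remaining indices put $f_i=(h_i/R_T)^{1/(q_*-\kappa)}$. Then

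$$\|f\|_{q_*}\le1,\qquad\sum_ih_if_i^\kappa\gtrsim R_T .$$

By (7), $\rho_i\gtrsim\rho_*/\log^3T$, and $\nu_i$ and $f_i$ are bounded below by negative powers of $\log T$.

*Choice of coefficients.* Let $j_i$ be the level at which the quantity $x$ in (11), with $(c,\nu)=(f_i,\nu_i)$, lies in $[1,2^{\tilde m})$. Put $N_i=2^{j_i}$ and $z_i=z_{ij_i}$. Then $|\log z_i|\lesssim\log\log T$ and $N_i=T^{\alpha_*/(2m+\alpha_*)+o(1)}$. In particular, Lemma 6.2 applies.

At least $\nu_iN_i$ dyadic cells of level $j_i$ meet $U_i$. Choose $\lfloor\nu_iN_i/2\rfloor$ of them, and let $\Lambda$ be the union of the corresponding index sets. Each cell meets at most two layers, by (6). On the cells chosen for $U_i$, (8) and (9) give $N_i\sigma_{j_i}^2\asymp\rho_iz_i^{\alpha_*}$. Hence, by (11),

$$\sum_\Lambda\sigma_j(k2^{-j})^2\asymp\sum_i\nu_i\rho_iz_i^{\alpha_*}\asymp\sum_ih_if_i^\kappa\gtrsim R_T .$$

*The Besov constraint.* Layer $i$ contributes $O(\delta\nu_i^{1/p}z_i^{\tilde m})=O(\delta f_i)$ to $c_{j_i}$. If $p=2$, formula (11) shows that all $j_i$ coincide. The Besov norm is then $O(\delta\|f\|_2)=O(\delta)$.

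If $p\ne2$, retained indices satisfy $|\log_2(h_i/h_{i'})|\le\epsilon|i-i'|$. For small $\epsilon$, the numbers $\log_2(f_ih_i^{-1/(p-\kappa)}\rho_i^\zeta)$ are therefore separated by at least $|\zeta||i-i'|/2$. Each level is thus used by a bounded number of layers. Since $q_*\le q$ in this case, the Besov norm is $O(\delta\|f\|_q)=O(\delta)$.

*The variation constraint.* We have

$$\|\mu\|_{BV}\lesssim\sum_{\Lambda}2^{j/2}|\beta_{jk}|\lesssim\delta\sum_iN_i^{1-m}f_i\,\nu_i^{1-1/p}.$$

If $m>1$, the sum tends to zero. If $q_*=p$, it is at most one by Hölder's inequality. In the remaining case, $p>1$ and $p\ne2$. For retained indices $i'<i$, the inequality $h_i\ge2^{-\epsilon(i-i')}h_{i'}$ gives $\nu_{i'}\le2^{-(1-\epsilon)(i-i')}\nu_i$. The sum is then bounded by a geometric series.

Thus all functions (20) belong to $\mathcal F$ when $\delta$ is small enough. ∎

**Proof of Proposition 4.2**

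Choose $N=2^j$ so that $z=N\rho_*^{1/(2m)}\asymp\nu_0^{-1/(2m+\alpha_*)}$, and put $\sigma_*=\max_u\sigma_j(u)$. By (9),

$$\nu_0N\sigma_*^2\asymp N^{-2m}\asymp\rho_*\nu_0^{1-\kappa/2}. \tag{21}$$

Take $\mu=\delta N^{-m-1/2}\sum_k\psi_{jk}$. For small fixed $\delta$, we have $\mu\in\mathcal F$ and $|\beta_{jk}|\le\sigma_*/4$. By Lemma 2.2(i), the expected fraction of indices with $|\hat\beta_{jk}|>\sigma_*$ is at most a constant times

$$\int_0^1(T/N)^{2(d(u)-d_*)}du .$$

This tends to zero by dominated convergence. With probability tending to one, at least $N/2$ coefficients therefore have modulus at most $\sigma_*$.

For the weights defined above, $\langle w_k,\tilde w\rangle=1+o(1)$ and $\langle w_k,\tilde w\rangle=\langle v_k,\Gamma^{-1}\tilde w\rangle$. Lemma 6.2 and the eigenvalue assumption thus give $\operatorname{var}\hat\beta_{jk}\gtrsim\sigma_j(k/N)^2$.

Consider the cells meeting $U_0$, of which there are at least $\nu_0N$. For each of them, the Gaussian variable $\hat\beta_{jk}$ has variance of order $\sigma_*^2$, so $P(|\hat\beta_{jk}|\ge3\sigma_*)\ge c$ for a constant $c>0$. With probability at least $c/2$, this inequality holds for at least a fraction $c/2$ of these cells.

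The two events occur together with probability bounded away from zero. On their intersection, a threshold exceeding $\sigma_*$ sets at least $N/2$ coefficients to zero, and the loss is at least $\delta^2N^{-2m}/2$. A threshold at most $\sigma_*$ leaves an error of at least $\sigma_*$ in at least $c\nu_0N/2$ coefficients. In both cases, (21) gives the assertion. ∎
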